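# A RIGIDITY RESULT FOR VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which kernels $\eta$ a variational-like inequality has a solution for every continuous operator on every compact convex set. Suppose that $\eta$ is separately continuous on an open convex subset of a Banach space of dimension at least three, and vanishes exactly on the diagonal. We prove that solutions always exist if and only if $\eta(y,x)$ is a positive multiple of $A(x)(y-x)$, with $A(x)$ bounded, linear and injective. The problem is then a classical variational inequality. For mixed inequalities, such a kernel must be affine in the first variable. In the same dimensions, and with no restriction on the zeros of $\eta$ off the diagonal, unique solvability for one continuous operator, all right-hand sides and all compact convex sets forces $\eta$ to be a nonnegative multiple of a skew biaffine map.

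2020 *Mathematics subject classification*: primary 47J20; secondary 47H04, 49J40.

*Keywords and phrases*: variational-like inequality, Hartman–Stampacchia theorem, KKM mapping, operator of type ql, collineation.

## 1. Introduction and preliminaries

By the theorem of Hartman and Stampacchia [9], a variational inequality with a continuous operator can be solved on any compact convex set. Parida *et al.* [15] began the search for similar results in which a function $\eta(y,x)$ takes the place of the increment $y-x$. The theory now covers Banach spaces, set-valued operators and problems with an additional convex term [3, 4, 5, 10].

Throughout, $X$ and $Y$ are real Banach spaces and $\Omega\subset X$ is nonempty, open and convex. The usual case is $\Omega=X=Y$. A *kernel* is a function $\eta:\Omega\times\Omega\to Y$ which is continuous in the second variable and satisfies $\eta(x,x)=0$. The last condition is needed for solvability on one-point sets. Continuity and compactness refer to the norm topologies unless we say otherwise.

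For a nonempty convex set $K\subset\Omega$ and a mapping $T:K\to2^{Y^*}$, put $\sigma_T(x,w)=\sup_{x^*\in T(x)}\langle x^*,w\rangle$. We study the problem

$$\text{find } x\in K \text{ such that } \sigma_T(x,\eta(y,x))\ge0 \text{ for all } y\in K, \tag{1.1}$$

and write $\operatorname{Sol}(T,K)$ for its solution set.

Existence theorems for (1.1) normally impose some convexity on $\eta(\cdot,x)$, most often affinity. Inoan [10] weakened this to the requirement that $\eta(\cdot,x)$ be of type ql in the sense of László [13], that is, $\eta([a,b],x)\subset[\eta(a,x),\eta(b,x)]$. We ask how far such weakening can go, whatever the method of proof.

Theorem 2.1 gives the answer for a class of kernels which includes all those vanishing only on the diagonal. Solvability for all continuous operators and all compact convex sets is equivalent to the condition which makes the KKM argument work. If $\dim X\ge3$ and $\eta$ is also continuous in the first variable, it is equivalent to

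$$\eta(y,x)=\lambda(y,x)A(x)(y-x),\qquad \lambda\ge0,\quad A(x)\text{ linear}.$$

Thus, within this class, the inequalities which are always solvable are classical variational inequalities for the operator $A(x)^*T(x)$. Theorem 2.9 treats smooth kernels which may vanish off the diagonal, and Theorem 2.10 treats mixed inequalities. Theorem 3.1 describes, for $\dim X\ge3$ and upper semi-continuous $T$, the pairs $(\eta,T)$ which give unique solvability for every right-hand side on every compact convex set.

The closest converse theorems known to us keep the increment $y-x$ and characterise the operator. John [11] did this for the Minty inequality, and Ernst and Théra [6] for linear inequalities in Hilbert space. There are also rigidity theorems whose hypothesis is geometric. Páles [14] showed that a map with noncollinear range which sends each open segment into the open segment between the images of its endpoints is a ratio of affine maps; see [12] for closed segments in the plane. Bianchi *et al.* [1] showed that if a map on $\mathbb R^n$ and its negative are both pseudomonotone, then it is a positive multiple of an affine map with skew linear part. Lemma 3.2 is an operator-valued relative of their result. In our setting no such geometric property is given, and it has to be derived from the existence of solutions.

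We write $\mathbb R_+=[0,\infty)$. A *segment* $[a,b]$ always has $a\ne b$, and $(a,b)$ is the segment without its endpoints. A *polytope* is the convex hull of a nonempty finite set. A *disc* is a set $\{x+su+tv\mid s^2+t^2\le1\}$ with $u,v$ linearly independent. All constraint sets are understood to be nonempty subsets of $\Omega$.

**Definition 1.1.** A kernel is *separating on* a convex set $C\subset\Omega$ if, for all distinct $a,b\in C$, there is a continuous $T:[a,b]\to Y^*$ with $\operatorname{Sol}(T,[a,b])\subset\{b\}$. When $C=\Omega$ we call it *separating*.

**Definition 1.2.** A mapping $T:K\to2^{Y^*}$ is *admissible* if its values are nonempty and weakly\* compact and it is upper semi-continuous, for the weak\* topology, on each polytope in $K$. Following [10], it is *$0-\eta$ segmentary closed* if $\sigma_T(x,\eta(y,x))\ge0$ whenever $x,y\in K$ and some net $x_i\rightharpoonup x$ in $K$ satisfies

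$$\sigma_T(x_i,\eta((1-t)x+ty,x_i))\ge0\quad\text{for all } i \text{ and all } t\in[0,1].$$

If $T$ is admissible and $P\subset K$ is a polytope, then $T(P)$ is weakly\* compact, hence bounded. On $P\times Y$ the function $\sigma_T$ is upper semi-continuous in $x$ and uniformly Lipschitz in $w$, so it is jointly upper semi-continuous.

Besides the Borsuk–Ulam theorem, we need three known results. The third is the fundamental theorem of projective geometry.

**Lemma 1.3** [7]. *Let $K\subset X$ be compact and convex, and let $\Gamma:K\to2^K$ have closed values. If $\Gamma$ is a KKM mapping, that is, $\operatorname{co}F\subset\bigcup_{y\in F}\Gamma(y)$ for every finite $F\subset K$, then $\bigcap_{y\in K}\Gamma(y)\neq\emptyset$.*

**Lemma 1.4** [16]. *Let $M$ be a metric space and let $V:M\to2^{Y^*}$ have nonempty convex values. If $\{x\mid p\in V(x)\}$ is open for every $p\in Y^*$, then $V$ has a continuous selection.*

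**Lemma 1.5** [8]. *Let $E,F$ be real linear spaces with $3\le\dim E\le\infty$. Every bijection between their projective spaces which maps each line onto a line is induced by a linear bijection $E\to F$.*

We also record two elementary facts.

**Lemma 1.6.** *A kernel with $\eta(y,x)\ne0$ for all $y\ne x$ is separating.*

*Proof.* By Lemma 1.4, the mapping $x\mapsto\{p\mid\|p\|<1,\ \langle p,\eta(b,x)\rangle<0\}$ has a continuous selection $T_0$ on $[a,b]\setminus\{b\}$. Take $T(x)=\|x-b\|T_0(x)$ and $T(b)=0$. □

**Lemma 1.7.** *If $W\subset Y\setminus\{0\}$ contains two linearly independent vectors, then $\bigcup_{w\in W}\{p\in Y^*\mid\langle p,w\rangle<c_w\}$ is path connected for any real numbers $c_w$.*

*Proof.* The half-spaces belonging to two independent vectors meet. Every $w\in W$ is independent of at least one of the two given vectors. □

## 2. A rigidity result

Condition (d) below says that, for every $p\in Y^*$, the function $\langle p,\eta(y,x)\rangle$ is 0-diagonally quasiconvex in $y$ in the sense of Zhou and Chen [17]. It holds for kernels of type ql, by [10, Lemma 1.2], and its sufficiency follows by the method of [2, 10]. The new assertions are the necessity of (d) and (e).

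**Theorem 2.1.** *Let $\eta$ be a separating kernel, for example a kernel which vanishes only on the diagonal. The following statements are equivalent:*

(a) *problem (1.1) is solvable on every segment for every continuous single-valued $T$, and on every disc for every constant single-valued $T$;*

(b) *it is solvable on every compact convex set $K$ for every continuous $T:K\to Y^*$;*

(c) *it is solvable on every weakly compact convex set for every admissible, $0-\eta$ segmentary closed $T$;*

(d) *$0\in\operatorname{co}\{\eta(y_1,x),\dots,\eta(y_n,x)\}$ whenever $y_1,\dots,y_n\in\Omega$ and $x\in\operatorname{co}\{y_1,\dots,y_n\}$.*

*If $\dim X\ge3$ and $\eta$ is also continuous in the first variable, they are equivalent to:*

(e) *there are injective bounded linear operators $A(x):X\to Y$ and a function $\lambda:\Omega\times\Omega\to\mathbb R_+$ such that*

$$\eta(y,x)=\lambda(y,x)A(x)(y-x)\quad\text{for all }x,y\in\Omega. \tag{2.1}$$

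*When* (e) *holds, (1.1) has the same solutions as the classical variational inequality on $K$ for the mapping $x\mapsto A(x)^*T(x)$.*

We will see that solvability on segments controls $\eta(\cdot,x)$ on lines through $x$, and solvability on discs controls it on planes. Projective geometry then gives (2.1).

**Definition 2.2.** A kernel is *radial on* $[a,b]$ if for every $x\in(a,b)$ there is a unit vector $e\in Y$ with

$$\{0\}\ne\eta([x,b],x)\subset\mathbb R_+e,\qquad \{0\}\ne\eta([a,x],x)\subset-\mathbb R_+e.$$

It is *radial* if it is radial on every segment.

For a radial kernel, $x\in\Omega$ and $v\ne0$, there is a unique unit vector $e(x,v)$ such that $\eta(x+tv,x)\in\mathbb R_+e(x,v)$ whenever $t>0$ and $x+tv\in\Omega$. We have $e(x,tv)=\operatorname{sgn}(t)\,e(x,v)$ for $t\neq0$. Moreover, $\eta(x+tv,x)\ne0$ for some arbitrarily small $t>0$.

**Lemma 2.3.** *Let $\eta$ be separating on a segment $I$. Suppose that (1.1) is solvable on every segment $K\subset I$ for every continuous $T:K\to Y^*$. Then $\eta$ is radial on $I$.*

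*Proof.* Let $K=[a,b]\subset I$, and put

$$U(x)=\{p\in Y^*\mid\langle p,\eta(y,x)\rangle<0\text{ for some }y\in K\}.$$

The graph of $U$ is open in $K\times Y^*$. The solvability assumption says that $U$ has no continuous selection. Since $\eta$ is separating, there are continuous $T_a,T_b:K\to Y^*$ with $T_a(x)\in U(x)$ for $x\ne a$ and $T_b(x)\in U(x)$ for $x\ne b$. In particular, $\eta(K,x)\neq\{0\}$ for every $x\in K$.

(i) We claim that for $z\in(a,b)$ no path in $U(z)$ joins $T_b(z)$ to $T_a(z)$. Suppose that one does. Follow the graph of $T_b$ from $a$ to $z$, then this path, and then the graph of $T_a$ from $z$ to $b$. We obtain a path $(\xi(s),p(s))$, $s\in[0,1]$, in the graph of $U$, along which $\xi$ moves monotonically from $a$ to $b$. For $0<\varepsilon<1$, the function

$$\xi_\varepsilon(s)=(1-\varepsilon)\xi(s)+\varepsilon((1-s)a+sb)$$

is a homeomorphism of $[0,1]$ onto $K$. By compactness, the path $(\xi_\varepsilon,p)$ remains in the graph of $U$ for small $\varepsilon$. Then $p\circ\xi_\varepsilon^{-1}$ is a continuous selection of $U$, a contradiction.

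(ii) By (i) and Lemma 1.7, $\eta(K,x)$ spans a line for each $x\in(a,b)$, and $T_a(x)$ and $T_b(x)$ have opposite signs on this line. Linear independence is an open condition, so $\eta(K,a)$ and $\eta(K,b)$ also span lines. We may therefore define a unit vector $e_K(x)$ in the span of $\eta(K,x)$ by requiring

$$\langle T_a(x),e_K(x)\rangle>0\quad(x\ne a),\qquad\langle T_b(x),e_K(x)\rangle<0\quad(x\ne b).$$

Locally $e_K(x)=\pm\eta(y,x)/\|\eta(y,x)\|$ with a fixed $y$ and a fixed sign, so $e_K$ is continuous.

By Lemma 1.4 there is a continuous $T$ with $\langle T(x),e_K(x)\rangle>0$ on $K$. For $x\ne a$ the set $\eta(K,x)$ contains a negative multiple of $e_K(x)$, because $T_a(x)\in U(x)$. Hence no $x\neq a$ is a solution for $T$, and so $a$ is one. This and the same argument for $-T$ give

$$\{0\}\ne\eta(K,a)\subset\mathbb R_+e_K(a),\qquad\{0\}\ne\eta(K,b)\subset-\mathbb R_+e_K(b). \tag{2.2}$$

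(iii) Now let $I=[a,b]$ and $x\in(a,b)$. On $[a,x]$ the continuous functions $e_{[a,x]}$ and $e_I$ agree up to sign. By (2.2) they agree at $a$, so they are equal. Similarly, $e_{[x,b]}=e_I$ on $[x,b]$. Applying (2.2) to $[a,x]$ and $[x,b]$ at their common endpoint completes the proof. □

**Lemma 2.4.** *Let $\eta$ be radial and let $T:\Omega\to2^{Y^*}$ be admissible. Suppose that $\operatorname{Sol}(T-f,D)\ne\emptyset$ for every $f\in Y^*$ and every disc $D$. Then, for $x\in\Omega$ and nonzero $v_1,\dots,v_n\in X$,*

$$0\in\operatorname{co}\{v_1,\dots,v_n\}\quad\text{implies}\quad0\in\operatorname{co}\{e(x,v_1),\dots,e(x,v_n)\}. \tag{2.3}$$

*Proof.* (i) First let $v_1,v_2,v_3$ span a plane $E$ and have sum zero. If (2.3) fails, some $p\in Y^*$ is negative on all three vectors $e(x,v_j)$. Choose $y_j=x+t_jv_j\in\Omega$, with $t_j>0$, such that $\eta(y_j,x)\ne0$. Then $\langle p,\eta(y_j,x)\rangle<0$, and $x$ lies in the relative interior of the triangle $P=\operatorname{co}\{y_1,y_2,y_3\}$.

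Fix an inner product on $E$, and let $D_k\subset x+E$ be the round disc with centre $x$ and radius $1/k$. For large $k$ it lies in the relative interior of $P$. Take $x_k\in\operatorname{Sol}(T+kp,D_k)$. Since $x_k\to x$ and $T(P)$ is bounded, for large $k$ we have

$$\sigma_{T+kp}(x_k,\eta(y_j,x_k))<0,\qquad j=1,2,3. \tag{2.4}$$

At least one of the segments $[x_k,y_j]$ has an initial subsegment in $D_k$. This is clear if $x_k=x$. Otherwise, the vectors $y_j-x_k$ span $E$ and have a vanishing combination with positive coefficients, so one of them has positive inner product with $x-x_k$.

By radiality, this initial subsegment contains a point $y$ for which $\eta(y,x_k)$ is a positive multiple of $\eta(y_j,x_k)$. Then (2.4) contradicts the choice of $x_k$.

(ii) For $p\in Y^*$, consider the cone $C=\{v\ne0\mid\langle p,e(x,v)\rangle<0\}$, and let $u,v\in C$. If $u,v$ are dependent, they are positive multiples of each other and $u+v\in C$. If they are independent, (i) gives

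$$\alpha_1e(x,u)+\alpha_2e(x,v)=\alpha_3e(x,u+v)$$

with nonnegative coefficients, not all zero. Here $\alpha_1+\alpha_2>0$, since $e(x,u+v)\ne0$. Applying $p$ shows that $u+v\in C$.

Thus $C$ is convex and does not contain $0$. If $0\in\operatorname{co}\{v_1,\dots,v_n\}$, it follows that no $p$ is negative on all the vectors $e(x,v_j)$. The separation theorem gives (2.3). □

**Lemma 2.5.** *Let $\dim X\ge3$, and let $\phi$ be a continuous map from $X\setminus\{0\}$ to the unit sphere of $Y$ with $\phi(tv)=\operatorname{sgn}(t)\phi(v)$ for $t\ne0$. Suppose that $\phi(u),\phi(v),\phi(u+v)$ are linearly dependent for all independent $u,v$. Then $\phi(v)=Av/\|Av\|$ for an injective bounded linear operator $A:X\to Y$.*

*Proof.* (i) Let $E\subset X$ be a two-dimensional subspace. Any three values of $\phi$ on $E\setminus\{0\}$ are dependent, so these values lie in a subspace of dimension at most two. They form a connected symmetric set of unit vectors, which must therefore be the whole unit circle of a two-dimensional subspace. Hence the map $\Phi$ which $\phi$ induces between the projective spaces sends each line onto a line.

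(ii) We show that $\Phi$ is injective. Suppose that $\Phi(a)=\Phi(b)=q$ with $a\ne b$, and take a projective plane $\Pi$ containing the line $ab$. Let $m\ne ab$ be a line of $\Pi$ through $a$, and choose $c\in m$ with $\Phi(c)\ne q$. Every line $m'$ of $\Pi$ through $a$ which is close to $m$ meets $bc$ at a point $c'$ with $\Phi(c')\ne q$. Then $\Phi(m')=\Phi(bc)$, because both lines contain $q$ and $\Phi(c')$.

So $m\mapsto\Phi(m)$ is locally constant on the connected family of lines of $\Pi$ through $a$ other than $ab$. Their union is dense in $\Pi$, and hence $\Phi(\Pi)$ is a single line. Then $\phi$ restricts to an odd continuous map from a two-dimensional sphere to a circle. This contradicts the Borsuk–Ulam theorem.

(iii) The range of $\Phi$ contains the line through any two of its points, so it is a projective subspace. Lemma 1.5 gives an injective linear $A$ with $\phi(v)=\pm Av/\|Av\|$. The sign is continuous on each punctured two-dimensional subspace, hence constant, and we may take it to be positive.

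Suppose that $v_k\to0$ and $\|Av_k\|=1$. For $u\ne0$ and large $k$,

$$Av_k=\|Au+Av_k\|\,\phi(u+v_k)-Au.$$

Hence a subsequence of $Av_k$ converges to a unit vector in $\mathbb RAu$. Repeating the argument along this subsequence, with a vector independent of $u$, gives a contradiction. Thus $A$ is bounded. □

*Proof of Theorem 2.1.* (a)⇒(d). By Lemma 2.3, $\eta$ is radial, and Lemma 2.4 with $T=0$ gives (2.3). Condition (d) is trivial if some $\eta(y_j,x)$ is zero. Otherwise it follows from (2.3) with $v_j=y_j-x$.

(d)⇒(c). Let $K$ and $T$ be as in (c), and let $P\subset K$ be a polytope. The sets

$$\Gamma(y)=\{x\in P\mid\sigma_T(x,\eta(y,x))\ge0\},\qquad y\in P,$$

are closed. If $x\in\operatorname{co}\{y_1,\dots,y_n\}$ belonged to none of the sets $\Gamma(y_j)$, any $x^*\in T(x)$ would be negative on all the vectors $\eta(y_j,x)$, contrary to (d). Lemma 1.3 therefore gives $x_P\in\operatorname{Sol}(T,P)$.

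Direct the polytopes by inclusion, and take a subnet of $(x_P)$ converging weakly to some $x\in K$. For each $y\in K$, the polytopes eventually contain both $x$ and $y$. Segmentary closedness gives $\sigma_T(x,\eta(y,x))\ge0$.

(c)⇒(b)⇒(a). The weak and norm topologies agree on a compact set, so a continuous operator on such a set is admissible and $0-\eta$ segmentary closed. Statement (a) is a special case of (b).

(a)⇒(e), under the additional assumptions. Fix $x\in\Omega$. Given $v\ne0$, choose $t>0$ with $\eta(x+tv,x)\ne0$. Then $e(x,w)=\eta(x+tw,x)/\|\eta(x+tw,x)\|$ for $w$ near $v$, so $e(x,\cdot)$ is continuous. By (2.3), Lemma 2.5 applies to $e(x,\cdot)$ and provides $A(x)$.

(e)⇒(d). A functional negative on all the vectors $\eta(y_j,x)$ is negative on all the vectors $A(x)(y_j-x)$. This is impossible when $x\in\operatorname{co}\{y_1,\dots,y_n\}$.

Finally, assume (e). Every solution of the classical inequality solves (1.1). Conversely, let $x\in\operatorname{Sol}(T,K)$ and $y\in K\setminus\{x\}$. Since $\eta$ is separating, $\eta(y',x)\ne0$ for some $y'\in[x,y]$. This vector is a positive multiple of $A(x)(y-x)$, so $\sigma_T(x,A(x)(y-x))\ge0$. □

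**Remark 2.6.** If $\dim X=n<\infty$, then $A$ in (e) can be chosen continuous. Given $x_0$, choose a simplex with vertices $y_0,\dots,y_n\in\Omega$ which contains $x_0$ in its interior and satisfies $\eta(y_j,x_0)\ne0$. For $x$ near $x_0$, let $t_j(x)$ be the barycentric coordinates of $x$, and write $A(x)(y_j-x)=c_j(x)\eta(y_j,x)$ with $c_j(x)>0$. Then $\sum_jt_j(x)c_j(x)\eta(y_j,x)=0$, and $\eta(y_1,x),\dots,\eta(y_n,x)$ are independent. Hence the ratios $c_j/c_0$ are continuous, and so is $A(x)/\|A(x)\|$.

**Remark 2.7.** The restriction $\dim X\ge3$ and the use of discs are both necessary. On $\mathbb R^n$, let

$$\eta_1(y,x)=((y_1-x_1)^3,\dots,(y_n-x_n)^3).$$

For $n=2$ this kernel satisfies (d), since $p_1v_1^3+p_2v_2^3$ has the sign of $p_1^{1/3}v_1+p_2^{1/3}v_2$. It does not satisfy (e): the directions $(1,0)$, $(0,1)$, $(1,1)$ force $A(x)$ to be scalar, and the direction $(1,2)$ excludes this.

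For $n=3$ the problem is solvable on every segment for every continuous operator, because $\eta_1(x+tv,x)=t^3\eta_1(v,0)$ reduces it to a classical inequality on an interval. However, $T=(1,1,1)$ has no solution on a disc in the plane $x_1+x_2+x_3=0$. Indeed, $v_1^3+v_2^3+v_3^3=-6$ for each of the three permutations $v$ of $(1,1,-2)$, and at every point of the disc one of them points into the disc.

**Remark 2.8.** The separation assumption cannot simply be omitted. For any continuous $h:\Omega\to\mathbb R$ and $\zeta:\Omega\times\Omega\to Y$, the kernel

$$\eta_2(y,x)=\max\{h(x)-h(y),0\}\,\zeta(y,x)$$

satisfies (b) for a trivial reason: a minimiser of $h$ on $K$ is a solution for every operator.

It is also essential that $K$ varies. If a homeomorphism $g$ of $\mathbb R^n$ maps one compact convex set $K$ onto a convex set, a change of variable shows that $g(y)-g(x)$ gives a solvable problem on that $K$ for every continuous operator.

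For smooth kernels, separation can be replaced by a rank condition on the diagonal, and $A(x)$ need not be injective.

**Theorem 2.9.** *Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, and let $\eta$ be a kernel of class $C^2$. Suppose that the derivative $A(x)$ of $\eta(\cdot,x)$ at $x$ has rank at least two for every $x\in\Omega$. Then statement* (b) *of Theorem 2.1 holds if and only if*

$$\eta(y,x)\in\mathbb R_+A(x)(y-x)\quad\text{for all }x,y\in\Omega. \tag{2.5}$$

*Proof.* The implications (e)⇒(d)⇒(c)⇒(b) used neither separation nor injectivity, so (2.5) is sufficient.

Assume (b). By the rank condition, $Z=\{(x,v)\in\Omega\times\mathbb R^n\mid A(x)v=0\}$ is locally contained in a $C^1$ manifold of dimension $2n-2$. The image of $Z\times[0,1]$ under $(x,v,t)\mapsto(x-tv,x+(1-t)v)$ therefore has measure zero in $\mathbb R^{2n}$. So, for a dense set of pairs $a,b\in\Omega$, we have $A(x)(b-a)\ne0$ for all $x\in[a,b]$.

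For such a pair, the same is true on a segment $I$ extending $[a,b]$ slightly at both ends. By Lemma 1.4, choose a continuous $T$ with $\langle T(x),A(x)(b-a)\rangle<0$ on $I$. Since

$$\eta(x+t(b-a),x)=tA(x)(b-a)+o(t),$$

the operators $T$ and $-T$ show that $\eta$ is separating on $I$. By Lemma 2.3, $\eta([a,b],a)$ lies in a ray, which must be $\mathbb R_+A(a)(b-a)$.

By density and continuity, (2.5) holds whenever $A(x)(y-x)\ne0$. If $A(x)(y-x)=0$, choose $w$ with $A(x)w\ne0$ and apply the preceding case to $y\pm\varepsilon w$. Letting $\varepsilon\to0$ places $\eta(y,x)$ in two opposite rays, so $\eta(y,x)=0$. □

Rank one is not enough. The real-valued kernel $h(y)-h(x)$, with $h(x)=x_1+x_2^2$, violates (2.5). Yet it satisfies (b), since a zero of $T$, a minimiser of $h$ or a maximiser of $h$ is a solution.

We turn to mixed inequalities. Here the scalar factor disappears, and no restriction on the dimension or continuity in the first variable is needed.

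**Theorem 2.10.** *Let $\eta$ be a kernel which vanishes only on the diagonal. The problem*

$$\text{find }x\in K\text{ such that }\langle T(x),\eta(y,x)\rangle+\varphi(y)-\varphi(x)\ge0\text{ for all }y\in K \tag{2.6}$$

*is solvable for every compact convex $K$, every continuous $T:K\to Y^*$ and every continuous convex $\varphi:X\to\mathbb R$ if and only if $\eta$ is affine in the first variable.*

*Proof.* If $\eta(\cdot,x)$ is affine, the expression in (2.6) is convex in $y$, continuous in $x$ and zero for $y=x$. Lemma 1.3 gives a solution.

Conversely, assume solvability. Let $z=(1-t)a+tb\in(a,b)$, and suppose that $w=(1-t)\eta(a,z)+t\eta(b,z)\ne0$. Choose $p\in Y^*$ with $\langle p,w\rangle<0$, and $\varphi\in X^*$ with $\varphi(b-a)=\langle p,\eta(a,z)-\eta(b,z)\rangle$. Then

$$\langle p,\eta(a,z)\rangle+\varphi(a-z)=\langle p,\eta(b,z)\rangle+\varphi(b-z)=\langle p,w\rangle<0.$$

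Put $V_y(x)=\{q\in Y^*\mid\langle q,\eta(y,x)\rangle+\varphi(y-x)<0\}$. Define $V=V_b$ on $[a,z]\setminus\{z\}$, $V=V_a$ on $[z,b]\setminus\{z\}$, and $V(z)=V_a(z)\cap V_b(z)$. Lemma 1.4 gives a continuous selection $T$ of $V$. For this $T$, problem (2.6) has no solution on $[a,b]$, a contradiction.

Thus $w=0$ in all cases. This says that $F_x(v)=\eta(x+tv,x)/t$ is independent of $t\ne0$, as long as $x+tv\in\Omega$. In particular, $F_x$ is homogeneous, and the kernel $(\eta(y,x),y-x)$, with values in $Y\times X$, is radial. For this kernel, (1.1) with a constant operator is a special case of (2.6).

For independent $u,v$, Lemma 2.4 now gives a nontrivial linear relation between $(F_x(u),u)$, $(F_x(v),v)$ and $-(F_x(u+v),u+v)$. The second components force its three coefficients to be equal. Hence $F_x$ is linear, and $\eta(y,x)=F_x(y-x)$. □

## 3. Unique solvability for a single operator

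We now fix the operator and vary only the right-hand side and the constraint set. The kernel is not assumed to be separating, skew, or continuous in the first variable.

**Theorem 3.1.** *Let $\dim X\ge3$, let $\eta$ be a kernel and let $T:\Omega\to2^{Y^*}$ be admissible. The following statements are equivalent:*

(a) *for every $f\in Y^*$, problem (1.1) for $T-f$ has exactly one solution on each segment and at least one on each disc;*

(b) *for every $f\in Y^*$, it has exactly one solution on each weakly compact convex set;*

(c) *$\eta([x,y],x)\ne\{0\}$ for all $x\ne y$, and $\eta=\lambda\beta$, where $\lambda:\Omega\times\Omega\to\mathbb R_+$ and*

$$\beta(y,x)=L(y-x)+B(x,y), \tag{3.1}$$

*with $L:X\to Y$ bounded linear and $B:X\times X\to Y$ bounded, bilinear and alternating; moreover,*

$$\langle y^*-x^*,\beta(y,x)\rangle>0\quad\text{for }x\ne y,\ x^*\in T(x),\ y^*\in T(y). \tag{3.2}$$

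The algebraic part of the proof is the next lemma, which needs no continuity in $x$.

**Lemma 3.2.** *Let $\dim X\ge2$, and let $A(x):X\to Y$, $x\in\Omega$, be injective bounded linear operators such that*

$$A(y)(y-x)=\rho(x,y)A(x)(y-x),\qquad\rho(x,y)>0, \tag{3.3}$$

*for all $x\ne y$. After multiplication of each $A(x)$ by a positive number, $A(x)(y-x)$ has the form (3.1).*

*Proof.* We have $\rho(y,x)=1/\rho(x,y)$. For distinct points put $h(a,b,c)=\rho(a,b)\rho(b,c)\rho(c,a)$. This number is unchanged by rescaling the operators and by cyclic permutations, and is inverted by transpositions. We prove that $h=1$.

(i) Let $a,b,c$ be noncollinear. We claim that $h(a,b,y)=h(a,b,c)$ for $y\in(b,c)$. Translate so that $b=0$, and rescale so that $\rho(0,x)=1$ for all $x\ne0$. For $s,t\ge0$, put

$$x_s=\frac a{1+s},\qquad y_t=\frac c{1+t},\qquad r(s,t)=\rho(x_s,y_t),\qquad\kappa=r(0,0).$$

The claim is that $r(0,t)=\kappa$.

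The vectors $P=-A(0)a=-A(x_s)a$ and $Q=A(0)c=A(y_t)c$ are independent. Since $y_t-x_s$ is proportional to $(1+s)c-(1+t)a$, equation (3.3) becomes

$$G(t)+sQ=r(s,t)(F(s)+tP), \tag{3.4}$$

where $F(s)=A(x_s)((1+s)c-a)$ and $G(t)=A(y_t)(c-(1+t)a)$. Write $R=F(0)$, $\mu(s)=r(s,0)$ and $\nu(t)=1/r(0,t)$. Setting $s=0$ and $t=0$ in turn gives

$$G(t)=\frac{R+tP}{\nu(t)},\qquad F(s)=\frac{\kappa R+sQ}{\mu(s)}.$$

By injectivity of $A(a)$ and $A(y_t)$, the vector $R$ is independent of $P$, and $R+tP$ is independent of $Q$.

Map the span of $P,Q,R$ linearly to $\mathbb R^2$ by $P\mapsto(1,0)$, $Q\mapsto(0,1)$, $R\mapsto(p,q)$. Here $p=q=1$ if the three vectors are independent, and $R=pP+qQ$ otherwise. In both cases $q\ne0$ and $p+t\ne0$ for all $t\ge0$. By (3.4), the vectors $(p+t,\,q+s\nu(t))$ and $(\kappa p+t\mu(s),\,\kappa q+s)$ are proportional. For $s,t>0$, the vanishing of their determinant reads

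$$\mu(s)\nu(t)=1+\frac pt(1-\kappa\nu(t))+\frac qs(\kappa-\mu(s)). \tag{3.5}$$

The right side is a function of $s$ plus a function of $t$. Hence $(\mu(s)-\mu(s'))(\nu(t)-\nu(t'))=0$ for all positive $s,s',t,t'$, so $\mu$ or $\nu$ is constant on $(0,\infty)$.

If $\nu$ is constant, varying $t$ in (3.5) gives $\nu=1/\kappa$. If $\mu$ is constant, varying $s$ gives $\mu=\kappa$. Then (3.5) reduces to $(1+p/t)(1-\kappa\nu(t))=0$, and again $\nu=1/\kappa$. The claim follows.

(ii) By (i) and symmetry, $h$ does not change when one vertex of a triangle moves along a side towards another. If $d$ is in the relative interior of the triangle $abc$, two such moves show that each factor on the right of the identity

$$h(a,b,c)=h(a,b,d)\,h(b,c,d)\,h(c,a,d)$$

equals $h(a,b,c)$. Since $h>0$, we get $h(a,b,c)=1$. For collinear points, use the same identity with $d$ off their line.

(iii) Fix $o\in\Omega$ and rescale so that $\rho(o,\cdot)=1$. By (ii), $\rho=1$ everywhere, that is, $A(x)(y-x)=A(y)(y-x)$. For $v\in X$ and small $\varepsilon>0$, subtracting this identity at $y=o$ from the one at $y=o+\varepsilon v$ gives

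$$\varepsilon A(x)v=A(o+\varepsilon v)(o+\varepsilon v-x)-A(o)(o-x).$$

So $x\mapsto A(x)v$ extends uniquely to a continuous affine map on $X$. We can therefore write $A(x)v=Lv+B(x,v)$, with $L$ linear and $B$ bilinear and continuous in its first argument.

Since $B(y-x,\cdot)=A(y)-A(x)$, the map $B$ is also continuous in its second argument. It is bounded by the uniform boundedness principle, and then $L$ is bounded too. Finally, $B(y-x,y-x)=0$ for $x,y\in\Omega$. Thus $B$ is alternating and $A(x)(y-x)=L(y-x)+B(x,y)$. □

*Proof of Theorem 3.1.* Clearly (b) implies (a). We prove (a)⇒(c) in three steps.

(i) Fix $K=[a,b]$, and let $S(f)$ be the solution for $T-f$ on $K$. The fibres of $S:Y^*\to K$ are the convex sets

$$S^{-1}(x)=\{f\mid\langle f,w\rangle\le\sigma_T(x,w)\text{ for all }w\in\eta(K,x)\}. \tag{3.6}$$

Upper semi-continuity of $\sigma_T$ shows that $S$ has a closed graph. As $K$ is compact, $S$ is continuous. Also $S(x^*)=x$ for $x^*\in T(x)$, so $S$ is onto.

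For $x\in(a,b)$, the complement of $S^{-1}(x)$ is therefore nonempty and disconnected. By Lemma 1.7, $\eta(K,x)$ spans a line, and so $S^{-1}(x)$ contains a translate of the annihilator of this line. Different fibres are disjoint, so the line is the same for all $x\in(a,b)$. By continuity, there is a unit vector $e$ with $\eta(K,x)\subset\mathbb Re$ for all $x\in K$.

It follows that $S(f)=s(\langle f,e\rangle)$, where $s:\mathbb R\to K$ is continuous and onto and has connected fibres. Such a function is monotone. Choose the sign of $e=e_{ab}$ so that $s$ moves from $a$ to $b$. Then

$$\langle b^*-a^*,e_{ab}\rangle>0\quad\text{for }a^*\in T(a),\ b^*\in T(b). \tag{3.7}$$

Moreover, $s=a$ near $-\infty$ and $s=b$ near $+\infty$. By (3.6),

$$\{0\}\ne\eta(K,a)\subset\mathbb R_+e_{ab},\qquad\{0\}\ne\eta(K,b)\subset-\mathbb R_+e_{ab}.$$

Comparison with the same inclusions for subsegments gives $e_{ax}=e_{ab}=e_{xb}$ for $x\in(a,b)$. Hence $\eta$ is radial, and

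$$e(a,b-a)=e(b,b-a)=e_{ab}. \tag{3.8}$$

Lemma 2.4 now gives (2.3).

(ii) We show that $e(x,\cdot)$ is continuous. Let $v_k\to v\ne0$, choose $t>0$ with $x+tv\in\Omega$, and put $z_k=x+tv_k$. By radiality there are $t_1<0<t_2<t$ such that the points $y_j=x+t_jv\in\Omega$ satisfy $\eta(y_j,x)\ne0$. For $w$ near $v$, (3.8) gives

$$e(y_j,w)=\operatorname{sgn}(t_j)\frac{\eta(y_j,y_j-t_jw)}{\|\eta(y_j,y_j-t_jw)\|}.$$

So $e(y_j,\cdot)$ is continuous at $v$. Since $z_k-y_j\to(t-t_j)v$, we obtain

$$e(z_k,z_k-y_j)=e(y_j,z_k-y_j)\to e(y_j,v)=e(x,v),\qquad j=1,2.$$

The vector $tv_k$ lies between $z_k-y_1$ and $z_k-y_2$. By (2.3) at $z_k$, for large $k$ the unit vector $e(x,v_k)=e(z_k,v_k)$ is a positive multiple of a convex combination of the two vectors $e(z_k,z_k-y_j)$. Hence $e(x,v_k)\to e(x,v)$.

(iii) Lemma 2.5 gives $e(x,v)=A(x)v/\|A(x)v\|$, with $A(x)$ bounded, linear and injective. By (3.8), these operators satisfy (3.3). Lemma 3.2 yields $\eta=\lambda\beta$ with $\beta$ as in (3.1), and (3.7) is (3.2). This proves (c).

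Now assume (c). As at the end of the proof of Theorem 2.1, the kernels $\eta$ and $\beta$ give the same solution sets, so we may suppose that $\eta=\beta$. If $x\ne y$ are solutions, there are $x^*\in T(x)$ and $y^*\in T(y)$ with

$$\langle x^*-f,\beta(y,x)\rangle\ge0,\qquad\langle y^*-f,\beta(x,y)\rangle\ge0.$$

Since $\beta(x,y)=-\beta(y,x)$, their sum contradicts (3.2).

For existence, by the implication (d)⇒(c) of Theorem 2.1 it is enough to check that $T-f$ is $0-\beta$ segmentary closed. We use Minty's argument, as in [10, Theorem 2.5]. Let $x,y$ and $x_i\rightharpoonup x$ be as in Definition 1.2 for $T-f$, and put $z_t=(1-t)x+ty$. By (3.2), $\langle z^*-f,\beta(z_t,x_i)\rangle\ge0$ for every $z^*\in T(z_t)$. The map $\beta(z_t,\cdot)$ is weakly continuous and $\beta(z_t,x)=t\beta(y,x)$. Therefore $\sigma_{T-f}(z_t,\beta(y,x))\ge0$ for $t\in(0,1]$, and upper semi-continuity gives the same inequality at $t=0$. This proves (b). □

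**Remark 3.3.** Suppose that $\eta(x,y)=-\eta(y,x)$ and that $T$ satisfies (3.2) with $\eta$ in place of $\beta$. Then uniqueness is automatic, so in dimension at least three existence alone, for all $f$ on all segments and discs, forces $\eta=\lambda\beta$. In a Hilbert space with $T$ the identity, the solution map is the $\eta$-proximal mapping, in the sense of [5], of the indicator function of $K$. Theorem 3.1 thus identifies, in these dimensions, the skew kernels with $\langle y-x,\eta(y,x)\rangle>0$ for $y\neq x$ for which this mapping is everywhere defined for all compact convex $K$.

**Remark 3.4.** The alternating term does occur. On $\mathbb R^3$, the kernel $\beta(y,x)=y-x+x\times y$ and the identity operator satisfy (c). This kernel is not a pointwise multiple of any $g(y)-g(x)$, because $\beta(e_1,0)$, $\beta(e_2,0)$ and $\beta(e_2,e_1)$ are independent for the standard basis vectors $e_1,e_2$. Theorem 3.1 fails in the plane, where the kernel $\eta_1$ of Remark 2.7 and the identity operator satisfy (b) but not (c).
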